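# A Short Proof of the Single-Level Reformulation for Robust Optimization Under Controllable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Ley, Marx, Merkert, Niemann, and Stiller showed that a four-level problem of *robust optimization under controllable uncertainty* has an equivalent single-level formulation. Their theorem concerns linear costs, budgeted uncertainty, a binary underlying problem whose convex hull has a given linear description, and a polytope of *hedging points* for which the uncertainty set stays nonempty. Their proof applies linear programming duality at three successive stages and adapts an argument of Bertsimas and Sim.

We give a self-contained proof that consists of one identity, the greedy rule for the continuous knapsack problem, and a single use of duality, in which the hedging point is the Lagrange multiplier. The underlying problem is never dualized. We arrive at the same formulation and do not need an optimal query to exist. For known hedging points and a compact convex feasible set, the same identity gives the corresponding three-level result in a few lines.

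**Keywords:** Multi-Level Optimization, Controllable Uncertainty, Budgeted Uncertainty Set, Lagrangian Duality, Single-Level Reformulation

# 1 Introduction

## 1.1 Motivation

In the model of Ley et al. [LMM+25], a decision maker may pay for a *query* that contracts the intervals of uncertain cost coefficients towards a *hedging point*. If this point is not known beforehand, four decisions alternate: the query, the adversary's hedging point, a solution of the underlying problem, and the adversary's final scenario.

The main theorem of [LMM+25], Theorem 4.7 with its explicit form in Corollary 4.8, collapses these four levels into one. It assumes linear costs and budgeted uncertainty, a binary underlying problem with a linear description of its convex hull, and a polytope of hedging points that keep the uncertainty set nonempty. The resulting problem has size polynomial in these descriptions and is a linear program (LP) once the query is fixed.

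The existing proof first dualizes the choice of the scenario. It then reduces the result to $n+1$ nominal problems, following [BS03]. Next, it dualizes each of these and merges the duals with the choice of the hedging point into one large LP. Finally, it dualizes that LP, which brings back the variables that the preceding dualization removed.

We avoid this round trip by starting from the single-level problem. Only $n$ of its constraints involve the query outcome, and their Lagrange multipliers are the coordinates of the hedging point. After these constraints are relaxed, an affine function remains to be minimized over a fixed polytope. A greedy argument shows that this minimum is the value of the two innermost levels. The only result we use without proof is the separating hyperplane theorem.

**Structure of the paper** After discussing related work, we recall the model and prepare two tools in Section 2. Section 3 applies them to known hedging points and reproves [LMM+25, Theorem 3.4]. Section 4, which is independent of Section 3, proves the main theorem and compares the two proofs.

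## 1.2 Related work

The reformulations proved here are due to [LMM+25], and the individual techniques are known. Our contribution is the shorter derivation.

**Budgeted uncertainty** Bertsimas and Sim [BS03, Theorem 3] discovered that $n+1$ threshold values suffice for binary problems under budgeted uncertainty. We use their thresholds, but obtain them from the greedy rule for the continuous knapsack problem [Dan57]. Atamtürk [Ata06] showed that a tight LP formulation of a binary problem yields a tight one of polynomial size for its robust counterpart. Our polytope $Q$ in Section 4 is a formulation of this kind and an instance of Balas's description of the convex hull of a union of polytopes [Bal98].

**Four-level problems** Decision-dependent information discovery [VGY20] corresponds to binary queries without query cost. Omer, Poss, and Rougier [OPR24] give the closest result preceding [LMM+25]. They generalize the theorem of Bertsimas and Sim and derive a mixed-integer formulation from an LP for the adversary. They also give a non-compact variant based on convex combinations of feasible solutions. Their uncertainty polytopes are more general than those treated here. Goerigk, Lendl, and Wulf [GLW21, Section 3.2] use the chain of three dualizations described above for another min-max-min-max problem. For recent complexity results on information discovery, see [CGOP26].

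**Two-stage robust optimization** Passing to the convex hull of the recourse decisions and then exchanging maximum and minimum is a standard device for three-level problems with uncertain cost, e.g., [GKZ19, AD22]. We borrow this idea and treat the pair of a solution and a threshold as the recourse decision. The exchange and the dualization of the adversary's constraints then take place in one step.

# 2 The model and two tools

We first fix notation. Then we state an identity and a multiplier rule, on which both reformulations rest.

## 2.1 Controllable uncertainty

Let $[n]=\{1,\dots,n\}$. We write $\circ$ for the entrywise product, $v^+$ for the entrywise positive part, and $\mathbf 1$ for the all-ones vector.

The underlying problem has a nonempty feasible set $Y\subseteq\mathbb R^n_{\ge0}$. For given $c,d\in\mathbb R^n_{\ge0}$, the cost of $y\in Y$ in scenario $u$ is

$$f(u,y)=(c+d\circ u)^\top y .$$

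A query $x\in X\subseteq\mathbb R^n_{\geq 0}$ costs $q(x)\geq 0$. Its lower and upper outcomes are the vectors $\ell,r\in[0,1]^n$ with

$$\ell_e=\phi^\ell_e(x_e),\qquad r_e=\phi^u_e(x_e),$$

where $\phi^\ell_e,\phi^u_e\colon\mathbb R_{\ge0}\to[0,1]$ are given functions. We suppress the dependence of $\ell$ and $r$ on $x$. A hedging point $b\in[0,1]^n$ determines the bounds

$$\underline u=\ell\circ b,\qquad \overline u=\mathbf 1-r+r\circ b,$$

which satisfy $0\le\underline u\le b\le\overline u\le\mathbf 1$. For a budget $\Gamma\ge0$, the controllable uncertainty set is

$$\mathcal U(x,b)=\{u\in\mathbb R^n\mid \underline u\le u\le\overline u,\ \mathbf 1^\top u\le\Gamma\}.$$

As in [LMM+25, Section 2.3], we require this set to be nonempty.

**Assumption 2.1** (Adversarial feasibility)**.** *For every query $x\in X$ and every hedging point $b$ admitted with it, $\ell^\top b\le\Gamma$.*

## 2.2 A slack identity

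Fix a query. For $z=(y,\theta,\beta)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ and $b\in\mathbb R^n$, define

$$\alpha(z)=\theta\mathbf 1+\beta-d\circ y,\qquad \Lambda(b,z)=c^\top y+\Gamma\theta+\overline u^\top\beta-\underline u^\top\alpha(z).$$

The function $\Lambda$ is affine in $z$ for fixed $b$. It is also affine in $b$ for fixed $z$, since

$$\Lambda(b,z)=\Lambda(0,z)+b^\top\big(r\circ\beta-\ell\circ\alpha(z)\big),\qquad \Lambda(0,z)=c^\top y+\Gamma\theta+(\mathbf 1-r)^\top\beta. \tag{1}$$

The following is the usual expression for the duality gap of a continuous knapsack problem.

**Observation 2.2.** *For all $b$, $z$, and $u$,*

$$\Lambda(b,z)-f(u,y)=\theta\,(\Gamma-\mathbf 1^\top u)+\beta^\top(\overline u-u)+\alpha(z)^\top(u-\underline u). \tag{2}$$

*Proof.* On the right, the coefficient vector of $u$ is $-\theta\mathbf 1-\beta+\alpha(z)=-d\circ y$. The other terms add up to $\Lambda(b,z)-c^\top y$. □

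## 2.3 Lagrange multipliers

We need the classical multiplier rule under Slater's condition, see [Roc70, Section 28]. We include its standard proof.

**Lemma 2.3.** *Let $Z\subseteq\mathbb R^N$ be convex, and let $h_0\colon\mathbb R^N\to\mathbb R$ and $h\colon\mathbb R^N\to\mathbb R^n$ be affine. If all entries of $h(\zeta_0)$ are negative for some $\zeta_0\in Z$, then*

$$\inf\{h_0(\zeta)\mid \zeta\in Z,\ h(\zeta)\le0\}=\max_{p\ge0}\ \inf_{\zeta\in Z}\ h_0(\zeta)+p^\top h(\zeta).$$

*Proof.* Let $v$ be the left-hand side. No $p\geq 0$ gives more than $v$, since $p^\top h(\zeta)\le0$ for feasible $\zeta$. We may therefore assume that $v$ is finite. The convex set

$$\{(s,t)\in\mathbb R\times\mathbb R^n\mid s>h_0(\zeta)-v\text{ and }t>h(\zeta)\text{ for some }\zeta\in Z\}$$

misses the origin. Hence some $(\mu,p)\ne0$ satisfies $\mu s+p^\top t\ge0$ on it. As $s$ and $t$ can be increased freely, $(\mu,p)\ge0$. Taking limits gives $\mu(h_0(\zeta)-v)+p^\top h(\zeta)\ge0$ for all $\zeta\in Z$. The point $\zeta_0$ rules out $\mu=0$, so $p/\mu$ attains $v$. □

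# 3 Known hedging points

In this section, $b$ is part of the input and the scenario is revealed before $y$ is chosen:

$$\inf_{x\in X}\ q(x)+\max_{u\in\mathcal U(x,b)}\ \min_{y\in Y}f(u,y). \tag{KHP}$$

The proof in [LMM+25] combines the minimax theorem with LP duality. One multiplier does both jobs.

**Theorem 3.1** ([LMM+25, Theorem 3.4])**.** *Let $Y$ be compact and convex, and let Assumption 2.1 hold. For every $x\in X$,*

$$\max_{u\in\mathcal U(x,b)}\min_{y\in Y}f(u,y)=\min\{\Lambda(b,z)\mid y\in Y,\ \theta\ge0,\ \beta\ge0,\ \alpha(z)\ge0\}. \tag{3}$$

*Hence, minimizing $q(x)+\Lambda(b,z)$ over $x\in X$ and these constraints is a single-level problem with the same value and the same optimal queries as KHP.*

*Proof.* Apply Lemma 2.3 to the constraints $-\alpha(z)\le0$, which hold strictly for large $\theta$. Write the multiplier as $u-\underline u$ with $u\ge\underline u$. By (2), the Lagrangian is

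$$f(u,y)+\theta(\Gamma-\mathbf 1^\top u)+\beta^\top(\overline u-u).$$

Its infimum over $\theta,\beta\ge0$ is $f(u,y)$ if $u\in\mathcal U(x,b)$, and $-\infty$ otherwise. This proves (3) with an infimum on the right.

The infimum is attained. Indeed, $\Lambda$ is non-decreasing in $\theta$ and $\beta$, so both can be capped at $\max_{y\in Y}\max_e d_ey_e$, which leaves a compact feasible set. □

Written out, this single-level problem is Problem (2) of [LMM+25].

# 4 Unknown hedging points

We now turn to the four-level problem

$$\inf_{x\in X}\ q(x)+\Phi(x),\qquad \Phi(x)=\max_{b\in\mathcal B}\ \min_{y\in Y}\ \max_{u\in\mathcal U(x,b)}f(u,y). \tag{UHP}$$

We first express the two innermost levels as a minimum over a polytope and then prove the main theorem. Afterwards, we compare our argument with the earlier one.

## 4.1 Single-level reformulation

The hypotheses are those of [LMM+25, Lemma 4.6 and Theorem 4.7].

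**Assumption 4.1.** *The set $Y\subseteq\{0,1\}^n$ satisfies $\operatorname{conv}(Y)=\{y\ge0\mid Ay=a\}$ with $A\in\mathbb R^{m\times n}$. The hedging points form a nonempty polytope $\mathcal B=\{b\ge0\mid Db\le w\}\subseteq[0,1]^n$, where $D$ and $w$ may depend on $x$.*

Without loss of generality, the rows of $Db\le w$ include $b\le\mathbf 1$.

Put $d_{n+1}=0$. For $k\in[n+1]$, let

$$z_k(y)=\big(y,\ d_k,\ (d-d_k\mathbf 1)^+\circ y\big),\qquad Q=\operatorname{conv}\{z_k(y)\mid y\in Y,\ k\in[n+1]\}.$$

The polytope $Q$ depends neither on the query nor on the hedging point.

**Lemma 4.2.** *Under Assumptions 2.1 and 4.1, every $x\in X$ and $b\in\mathcal B$ satisfy*

$$\min_{y\in Y}\ \max_{u\in\mathcal U(x,b)}f(u,y)=\min_{z\in Q}\Lambda(b,z).$$

*Proof.* Since $\Lambda$ is affine in $z$, it suffices to show for each $y\in Y$ that

$$\max_{u\in\mathcal U(x,b)}f(u,y)=\min_{k\in[n+1]}\Lambda(b,z_k(y)).$$

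As $y$ is binary, the point $z=z_k(y)$ has

$$\theta=d_k\ge 0,\qquad\beta=(d\circ y-\theta\mathbf 1)^+,\qquad\alpha(z)=(\theta\mathbf 1-d\circ y)^+.$$

So the three terms on the right of (2) are non-negative for all $k$ and all $u\in\mathcal U(x,b)$. It remains to find one pair $(k,u)$ for which they vanish.

Start with $u=\underline u$, which is feasible by Assumption 2.1. Go through the elements with $y_e=1$ in order of non-increasing $d_e$ and raise $u_e$ to $\overline u_e$. If this would exceed the budget, raise $u_e$ only until $\mathbf 1^\top u=\Gamma$, put $k=e$, and stop. If this never happens, put $k=n+1$. With $\theta=d_k$, we then have

- $\theta=0$ or $\mathbf 1^\top u=\Gamma$,
- $u_e=\overline u_e$ whenever $d_ey_e>\theta$,
- $u_e=\underline u_e$ whenever $d_ey_e<\theta$.

These properties make the first, second, and third term vanish, respectively. □

**Observation 4.3.** *Under Assumption 4.1, the polytope $Q$ consists of the points*

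$$(y,\theta,\beta)=\sum_{k\in[n+1]}\big(y^{(k)},\ \lambda_kd_k,\ (d-d_k\mathbf 1)^+\circ y^{(k)}\big) \tag{4}$$

*with*

$$\sum_{k\in[n+1]}\lambda_k=1,\qquad \lambda_k\ge0,\quad y^{(k)}\ge0,\quad Ay^{(k)}=\lambda_ka\quad\forall k\in[n+1]. \tag{5}$$

*Proof.* For $\lambda_k\geq 0$, the constraints on $y^{(k)}$ say that $y^{(k)}=\lambda_k\hat y^{(k)}$ for some $\hat y^{(k)}\in\operatorname{conv}(Y)$. For $\lambda_k=0$, this holds because the bounded set $\operatorname{conv}(Y)$ has no nonzero recession direction. So (4) and (5) describe the convex combinations $\sum_k\lambda_kz_k(\hat y^{(k)})$. As each $z_k$ is affine, these form $Q$. □

**Theorem 4.4** ([LMM+25, Theorem 4.7])**.** *Let Assumptions 2.1 and 4.1 hold, and consider the single-level problem*

$$\begin{aligned}
\inf\quad & q(x)+c^\top y+\Gamma\theta+(\mathbf 1-r)^\top\beta+w^\top\pi\\
\text{s.t.}\quad & r\circ\beta-\ell\circ(\theta\mathbf 1+\beta-d\circ y)\le D^\top\pi\\
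& (4),\ (5),\quad \pi\ge0,\quad x\in X.
\end{aligned} \tag{6}$$

*For every fixed $x\in X$, it is an LP with optimal value $q(x)+\Phi(x)$. In particular, (6) and UHP have the same value and the same optimal queries, and (6) attains its infimum if and only if UHP does.*

*Proof.* Fix $x$ and drop the constant $q(x)$. By Observation 4.3, the constraints (4) and (5) say that $z=(y,\theta,\beta)\in Q$. Apply Lemma 2.3 to the $n$ inequalities in the first constraint of (6), with $\zeta=(z,\pi)$. They hold strictly once the entries of $\pi$ belonging to $b\le\mathbf 1$ are large. Call the multiplier $b$. By (1), the value of the LP is

$$\max_{b\ge0}\ \inf_{z\in Q,\ \pi\ge0}\ \Lambda(b,z)+\pi^\top(w-Db)\;=\;\max_{b\in\mathcal B}\ \min_{z\in Q}\Lambda(b,z)\;=\;\Phi(x).$$

The first equality holds because the infimum over $\pi$ is $-\infty$ unless $Db\le w$. The second is Lemma 4.2. The value is finite, so the LP attains it. □

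Problem (6) has $\mathcal O(n^2)$ variables, plus one for each row of $D$. Apart from sign constraints and $x\in X$, it has $\mathcal O(n(m+1))$ constraints.

The matrix $A$ enters the proof only in Observation 4.3, so any other linear description of $\operatorname{conv}(Y)$ works as well. If $\operatorname{conv}(Y)$ is the projection of $\{(y,v)\mid Ay+A'v\le a\}$, one uses $Ay^{(k)}+A'v^{(k)}\le\lambda_ka$ in (5).

For the largest set of hedging points permitted by Assumption 2.1, we recover the explicit formulation of [LMM+25].

**Corollary 4.5** ([LMM+25, Corollary 4.8])**.** *Let $Y$ be as in Assumption 4.1 and let $\mathcal B=\{b\in[0,1]^n\mid\ell^\top b\le\Gamma\}$. Put*

$$G_e(x_e,k)=c_e+(d_e-d_k)^+(1-r_e),\qquad g_e(x_e,k)=(d_e-d_k)^+(r_e-\ell_e)+\ell_ed_e.$$

*Then UHP has the same value and the same optimal queries as*

$$\begin{aligned}
\inf\quad & q(x)+\Gamma\Big(\sigma+\sum_{k\in[n+1]}\lambda_kd_k\Big)+\sum_{e\in[n]}\Big(\rho_e+\sum_{k\in[n+1]}G_e(x_e,k)\,y^{(k)}_e\Big)\\
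\text{s.t.}\quad & \rho_e+\ell_e\sigma+\sum_{k\in[n+1]}\Big(\ell_ed_k\lambda_k-g_e(x_e,k)\,y^{(k)}_e\Big)\ge0\qquad\forall e\in[n]\\
& (5),\quad\sigma\ge0,\quad\rho\ge0,\quad x\in X.
\end{aligned}$$

*Proof.* Let $\pi=(\sigma,\rho)$ belong to the rows $\ell^\top b\le\Gamma$ and $b\le\mathbf 1$. The $e$-th inequality of (6) reads

$$(r_e-\ell_e)\beta_e+\ell_ed_ey_e-\ell_e\theta\le\ell_e\sigma+\rho_e.$$

Substitute (4) here and in the objective. □

In [LMM+25], the variables $\sigma,\lambda,\rho$ are called $\theta,\tilde\theta,\beta$. There, $d$ is sorted, so that $(d_e-d_k)^+=\mathbb 1_{e<k}(d_e-d_k)$. The first constraint is printed there with the factor $d_k$ outside the sum over $k$. This is a misprint, and the factor belongs with $\lambda_k$ as above.

## 4.2 Comparison with the earlier proof

Table 1 lists the steps of both proofs. Besides needing fewer dualizations, our proof does not construct the intermediate problems (8), (10), (11), and (13) of [LMM+25].

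| Task | Proof in [LMM+25] | Present proof |
|---|---|---|
| Remove $u$ | LP duality, then an adaptation of the proof of [BS03, Theorem 3] | identity (2) and the greedy rule |
| Handle $y$ and $k$ | dualize $n+1$ nominal problems and merge them in an epigraph LP | take a convex hull |
| Remove $b$ | dualize the merged LP | $b$ is a multiplier |
| Stages that use strong duality | three | one |
| Used without proof | LP duality, the argument of [BS03] | separating hyperplane theorem |

Table 1: Steps in the two proofs of Theorem 4.4

Two ingredients remain, a threshold argument and one use of duality. Each corresponds to a classical theorem that is contained in the statement itself.

**Observation 4.6.** *Theorem 4.4 implies the threshold formula of [BS03, Theorem 3] and the minimax theorem for matrix games [vN28].*

*Proof.* For $\ell=r=0$ and $\mathcal B=[0,1]^n$, the choice $\pi=0$ is optimal in (6), and we obtain

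$$\min_{y\in Y}\max_{u\in\mathcal U(x,b)}f(u,y)=\min_{k\in[n+1]}\Big(\Gamma d_k+\min_{y\in Y}\big(c+(d-d_k\mathbf 1)^+\big)^\top y\Big).$$

Now let $\ell=r=d=\mathbf 1$, $c=0$, and $\Gamma=n$. Let $Y$ consist of the unit vectors, and let $\mathcal B$ be the convex hull of the columns of a matrix with entries in $[0,1]$. An optimal solution of the LP provides a probability vector $y$ such that, for all $b'\in\mathcal B$,

$$\max_{b\in\mathcal B}\min_{e\in[n]} b_e=n\theta+w^\top\pi\ \ge\ n\theta+b'^\top(y-\theta\mathbf 1)\ \ge\ b'^\top y.$$

This is the nontrivial inequality of the minimax theorem for that matrix. Every matrix game can be shifted and scaled to have entries in $[0,1]$. □

# 5 Conclusion and outlook

For binary underlying problems under budgeted uncertainty, the two innermost levels of UHP amount to minimizing $\Lambda$ over one fixed polytope. Given linear descriptions of $\operatorname{conv}(Y)$ and $\mathcal B$, the single-level reformulation then follows from one application of the multiplier rule. The reformulation for known hedging points comes from the same function $\Lambda$ and the same rule.

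The greedy step relies on there being a single budget constraint. It would be interesting to find an equally elementary replacement for the uncertainty polytopes with several constraints studied in [OPR24].
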